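# Private Coupling Matrices in Resource Allocation: A Privacy Threshold for Distributed Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mismatch tracking algorithm diff-DMAC hides a shift of each agent's cost. It does not hide the coupling matrices, and its accuracy guarantee degrades with their conditioning. We study when both limitations can be removed, for $n$ agents, $m$ resources, smooth strongly convex costs without local constraints, and bounded optimizers. An attacker reads every message, and $\epsilon$-differential privacy must also cover a relative change of size $\gamma$ and rank $r$ in one coupling matrix. For $\epsilon\ge Cr(m+\ln n)\gamma$, we give a distributed algorithm whose error bound does not depend on the coupling matrices. For $m\ge129$ and $\epsilon\le c\,m\min\{r,\sqrt m\}\gamma$, we prove that no distributed algorithm has a smaller relative mean square error than the zero allocation, in the worst case over matrices of unrestricted conditioning. This holds even with two agents and infinitely many real-valued messages. A trusted center needs only $\epsilon$ of order $m\gamma$. The distributed threshold is thus $\Theta(rm\gamma)$ when $r\le\sqrt m$ and $n\le e^m$.

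## I. Introduction

In a distributed resource allocation problem (DRAP), agents minimize their total cost subject to a balance constraint $\sum_iA_ix_i=d$. The matrix $A_i$ describes how the decisions of agent $i$ are converted into shared resources. In a microgrid it encodes equipment and conversion efficiencies, so it can be as sensitive as the cost.

Differentially private DRAP algorithms have been designed to protect local constraints [2] and costs [3], [4]. Wu, Zhu, Liu and Guan [1] allowed general coupling matrices in their algorithm diff-DMAC. Its privacy guarantee covers shifts of the costs, with $A_i$ fixed. Its noise must grow with $\|A_i\|$, and its error bound is inversely proportional to the smallest eigenvalue of the matrices $A_iA_i^\top$. We ask whether $A_i$ can be protected as well, with an error that is independent of conditioning. The two goals conflict: shaping the noise to $A_i$ removes the dependence on conditioning, but the shape reveals $A_i$.

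Private constraint matrices have been studied with a trusted center [5], [6]. Gaps between centralized and distributed privacy are known for sums [7] and inner products [8]. Communication lower bounds for linear algebra are known for one-way protocols [9], for high-precision inner products and regression [10], and over finite fields [11]. These count bits, whereas diff-DMAC sends infinitely many real numbers. We know of no earlier lower bound for distributed algorithms with private coupling matrices.

This paper finds a threshold. Let $R$ bound the size of the allocations. Take $m\ge129$, $r\le\sqrt m$, $n\le e^m$, $\epsilon\le m$, cost shifts of size at most $\gamma R$, and a fixed condition number of the costs. Without local constraints, the minimax mean square error has the following order.

| | $\epsilon\le c\,rm\gamma$ | $\epsilon\ge C\,rm\gamma$ |
|---|---|---|
| Trusted center | $R^2\min\{1,(m\gamma/\epsilon)^2\}$ | $R^2(m\gamma/\epsilon)^2$ |
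| Distributed | $R^2$ | $R^2(m\gamma/\epsilon)^2$ |

A constant-factor increase of $\epsilon$ therefore reduces the distributed error by a factor of order $r^2$.

The lower bound is the main result. It hides the optimal allocation in the sign of a determinant. Its proof adapts the density-restoring partitions of [12] to ellipsoids and to unlimited communication, and it uses the idea of the double large sieve [13]. Random orthogonal matrices serve as hard instances for matrix–vector queries in [14]. The upper bounds build on private preconditioning [15], norm-based noise [16] and heavy-tailed noise [17].

Section II states the model. Section III presents the algorithm, and Section IV analyzes it and compares it with a trusted center. Section V proves the lower bound, and Section VI concludes.

*Notation:* Bold vectors stack the agents' vectors. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\mu\|_S^2=\mu^\top S\mu$. The $j$th unit vector is $e_j$, and $f^*$ is the convex conjugate of $f$. Constants $C_L$ depend only on $L$.

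## II. Problem Formulation

For $n\ge2$ and $p\ge m\ge2$, consider
$$\min_{\mathbf x\in\mathbb R^{np}}\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=d.\tag{1}$$
The demand $d$ is public. Agent $i$ holds $f_i$ and a matrix $A_i\in\mathbb R^{m\times p}$ of full row rank. This is the problem of [1] with $\mathcal X_i=\mathbb R^p$.

*Assumption 1:* Each $f_i$ is $1$-strongly convex and $L$-smooth. The solution $\mathbf x^\star$ and the vector $\boldsymbol\theta$ of unconstrained minimizers satisfy $\|\mathbf x^\star\|,\|\boldsymbol\theta\|\le R$. The numbers $L$ and $R$ are public.

Let $\mathcal P$ be the class of these problems. It places no bound on the conditioning of $A_i$. Put $S_i=A_iA_i^\top$ and $S=\sum_iS_i$. The best response to a price $\mu$ is $x_i(\mu)=\nabla f_i^*(A_i^\top\mu)$. The dual function $\sum_if_i^*(A_i^\top\mu)-d^\top\mu$ is $1/L$-strongly convex and $1$-smooth in $\|\cdot\|_S$. Its minimizer $\mu^\star$ satisfies $A_i^\top\mu^\star=\nabla f_i(x_i^\star)$, so
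$$\|\mu^\star\|_S\le2LR,\qquad\|\mathbf x(\mu)-\mathbf x^\star\|\le\|\mu-\mu^\star\|_S.\tag{2}$$

*Definition 1:* Fix $\delta\ge0$, $0<\gamma\le1$ and an integer $1\le r\le m$. Two problems in $\mathcal P$ are adjacent if they differ only at one agent $i$, where
$$f_i'(x)=f_i(x+\delta'),\quad A_i'=A_ie^{H},\qquad\|\delta'\|\le\delta,\quad\|H\|\le\gamma,\quad\operatorname{rank}H\le r.$$

The case $H=0$ is the shift adjacency of [1]. A diagonal $H$ rescales the efficiencies of $r$ devices, and a general $H$ acts in arbitrary directions. The relation does not depend on the units of the resources. For $M=e^H$ we have $\|M^{\pm1}\|\le e^\gamma$ and $\|M^{\pm1}-I\|\le2\gamma$.

In a *distributed algorithm*, the agents take turns sending messages, possibly forever. Each message is a measurable function of the sender's data, its private coins and all earlier messages. The agents' private coins are independent, and public coins count as a first message. Each agent computes its decision $x_i$ from its data, its coins and the whole transcript. As in [1], the attacker sees the transcript but not the decisions. This model covers every communication graph.

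In a *centralized algorithm*, a trusted center sees all the data and publishes a transcript. Each agent then decides from this transcript and its own data.

*Definition 2:* An algorithm is $\epsilon$-differentially private if the probability of each set of transcripts changes by at most a factor $e^\epsilon$ between adjacent problems. Let $\mathcal E_{\rm d}$ and $\mathcal E_{\rm c}$ be the infima of $\sup_{\mathcal P}\mathbb E\|\mathbf x-\mathbf x^\star\|^2$ over such distributed and centralized algorithms, respectively.

The zero allocation has error $\|\mathbf x^\star\|^2\le R^2$.

*Remark 1:* diff-DMAC does not satisfy Definition 2 for any finite $\epsilon$. Take $f_i=\frac12\|x\|^2$ and $x_i(0)=0$. Up to known terms, the second tracking message is $S_i\mu_i(1)$ plus Laplace noise of fixed scale. The vector $\mu_i(1)$ is known to the attacker and is unbounded.

## III. Algorithm Development

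Each agent first publishes a private estimate of $S_i$. These estimates then shape the noise and precondition a price iteration. Set
$$N=\Big\lfloor\frac{\epsilon}{4r\gamma}\Big\rfloor,\quad\Gamma=300(\delta+\gamma LR),\quad q=\sqrt{1-\frac1{e^2L}},\quad T=\Big\lceil e^2L\ln\frac\epsilon\gamma\Big\rceil,$$
and $\epsilon_k=\frac\epsilon2(1-q)q^{T-1-k}$.

**Algorithm 1**

1. Agent $i$ draws independent standard Gaussian $G_1,G_2\in\mathbb R^{m\times N}$, sets $W_j=G_jG_j^\top$, and broadcasts $\hat S_i=S_i^{1/2}W_2^{-1/2}W_1W_2^{-1/2}S_i^{1/2}$.
2. It privately computes $t_i=\min\{t:e^{-t}\hat S_i\preceq S_i\preceq e^t\hat S_i\}$ and $\omega_i=\min\{1,(2-t_i)_+\}$. All agents set $\hat S=\sum_i\hat S_i$ and $\mu(0)=0$.
3. For $k=0,\dots,T-1$, agent $i$ broadcasts
$$y_i(k)=\omega_iA_ix_i(\mu(k))+\hat S_i^{1/2}\zeta_i(k),$$
where $\zeta_i(k)$ is fresh noise with density proportional to $e^{-\epsilon_k\|\zeta\|/\Gamma}$. All agents then set
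$$\mu(k+1)=\Pi\Big[\mu(k)-e^{-1}\hat S^{-1}\Big(\sum_iy_i(k)-d\Big)\Big],$$
where $\Pi$ is the radial projection onto $\{\|\mu\|_{\hat S}\le4LR\}$.
4. Agent $i$ outputs $\omega_ix_i(\mu(T))$.

On a connected graph, broadcasts are implemented by relaying, which gives the attacker nothing new.

*Lemma 1:* If $N\ge100m$, then Step 1 is $\epsilon/2$-differentially private, and $\max_it_i\le1$ with probability at least $1-4ne^{-N/200}$.

*Proof:* Given $W_2$, the matrix $W_2^{-1/2}W_1W_2^{-1/2}$ is Wishart with scale $W_2^{-1}$. Integrating out $W_2$ shows that $\hat S_i$ has density
$$c_{m,N}(\det\hat S_i)^{(N-m-1)/2}(\det S_i)^{N/2}\det(S_i+\hat S_i)^{-N}.$$
Let $H'=\ln(MM^\top)$, which has rank at most $2r$ and norm at most $2\gamma$. Along the path $S(t)=A_ie^{tH'}A_i^\top$ from $S_i$ to $S_i'$, the log-density has derivative
$$\tfrac N2\operatorname{tr}\big[\big(I-2S(t)^{1/2}(S(t)+\hat S_i)^{-1}S(t)^{1/2}\big)\,UH'U^\top\big],$$
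where $U=S(t)^{-1/2}A_ie^{tH'/2}$ has orthonormal rows. The first factor in the trace has norm at most $1$. The derivative is therefore at most $2Nr\gamma\le\epsilon/2$ in absolute value.

The singular values of $G_j$ lie within $\sqrt m+a$ of $\sqrt N$, except with probability $2e^{-a^2/2}$ [18]. For $a=\sqrt N/10$, this puts the spectrum of $W_2^{-1/2}W_1W_2^{-1/2}$ in $[4/9,9/4]\subset[1/e,e]$. A union bound finishes the proof. ∎

## IV. Accuracy and Privacy Analysis

*Theorem 1:* Under Assumption 1, if $\epsilon\ge2000\,r(m+\ln n)\gamma$, then Algorithm 1 is $\epsilon$-differentially private and
$$\mathbb E\|\mathbf x-\mathbf x^\star\|^2\le C_L\,m^2(\delta+\gamma R)^2/\epsilon^2.$$

*Proof:* Fix the earlier messages. We bound the change in $\omega_i\hat S_i^{-1/2}A_ix_i(\mu)$ between adjacent problems. It is zero if both weights vanish. Otherwise we may assume $t_i<2$, by symmetry. Then
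$$\|\hat S_i^{-1/2}A_i\|\le e,\qquad\|A_i^\top\mu\|\le11LR,\qquad\|x_i(\mu)\|\le12LR.$$
Also $|\omega_i'-\omega_i|\le2\gamma$ and $\|x_i'(\mu)-x_i(\mu)\|\le\delta+22\gamma LR$. The change is at most
$$48e\gamma LR+e^2(\delta+22\gamma LR)\le\Gamma.$$
Iteration $k$ thus costs $\epsilon_k$. Privacy follows from $\sum_k\epsilon_k\le\epsilon/2$ and Lemma 1.

Now condition on an outcome of Step 1 with $\max_it_i\le1$. All weights equal $1$, and $\|\mu^\star\|_{\hat S}\le4LR$ by (2). In $\|\cdot\|_{\hat S}$ the dual function is $1/(eL)$-strongly convex and $e$-smooth, so a noiseless step contracts by $q^2$. Each $\zeta_i(k)$ is centered with covariance $(m+1)\Gamma^2\epsilon_k^{-2}I$. The same is then true of $\hat S^{-1/2}\sum_i\hat S_i^{1/2}\zeta_i(k)$. Hence
$$\mathbb E\|\mu(T)-\mu^\star\|_{\hat S}^2\le16q^{4T}L^2R^2+\frac{4m(m+1)\Gamma^2}{\epsilon^2(1-q)^2}\sum_{j\ge0}q^{2j}.$$
Since $q^{4T}\le\gamma^2/\epsilon^2$, (2) gives the required bound on this event.

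On every outcome, $\sum_i\omega_i^2\|A_i^\top\mu(T)\|^2\le e^2\|\mu(T)\|_{\hat S}^2$, so $\|\mathbf x\|\le12LR$. As $N\ge400(m+\ln n)$, the remaining event has probability at most $4e^{-N/400}=O(N^{-2})=O(m^2\gamma^2/\epsilon^2)$. ∎

A trusted center attains the same rate without a threshold that depends on $r$.

*Theorem 2:* Let $\mathcal E_0=\min\{R^2,m^2(\delta+\gamma R)^2/\epsilon^2\}$. Then $\mathcal E_{\rm c}\le C_L\mathcal E_0$. If $\epsilon\le m$, both $\mathcal E_{\rm c}$ and $\mathcal E_{\rm d}$ are at least $c\,\mathcal E_0$ for an absolute constant $c>0$.

*Proof:* The zero allocation suffices if $\mathcal E_0=R^2$ or $\epsilon<8m\gamma$. Otherwise put $\nu=\epsilon/(2\gamma)$ and $b=L(\delta/\gamma+6LR)$. The center publishes $\hat\mu$ with density
$$c_{m,\nu}\,b^{-m}(\det S)^{1/2}\big(1+\|\hat\mu-\mu^\star\|_S/b\big)^{-\nu},$$
and agent $i$ outputs $x_i(\hat\mu)$.

For an adjacent problem, the dual gradient at $\mu^\star$ is $A_i'[x_i'(\mu^\star)-M^{-1}x_i^\star]$. The bracket has norm at most $\delta+6\gamma LR$, so strong convexity gives $\|\mu^\star-\mu'^\star\|_{S'}\le\gamma b$. Moreover $e^{-2\gamma}S\preceq S'\preceq e^{2\gamma}S$. The log-density therefore changes by at most $(m+\nu)\gamma\le\epsilon$. By (2) and a beta integral, the error is at most
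$$\frac{b^2m(m+1)}{(\nu-m-1)(\nu-m-2)}\le C_L\mathcal E_0.$$

The lower bound is a packing argument as in [16]. Take $f_i=\frac12\|x-\theta_i\|^2$, with $\theta_i=0$ and $A_i=I/\sqrt{n-1}$ for $i\ge2$. Here and below, matrices are padded with zero columns if $p>m$. For $u\perp e_1$ in $\mathbb R^m$ with $\|u\|\le1$, consider two families in $\mathcal P$:

- $A_1=I+ue_1^\top=e^{ue_1^\top}$, $\theta_1=0$, $d=Re_1$. The part of $\mu^\star$ orthogonal to $e_1$ is $-Ru/(4+\|u\|^2)$.
- $A_1=I$, $\theta_1=Ru$, $d=0$. Here $\mu^\star=-Ru/2$.

In both families, the vectors $(x_2^\star,\dots,x_n^\star)$ for $u$ and $u'$ are at least $\frac3{25}R\|u-u'\|$ apart. Use the first family if $\gamma R\ge\delta$, and the second otherwise. Let $\rho=\min\{1,m\max(\gamma,\delta/R)/\epsilon\}$.

The ball $\|u\|\le\rho$ contains at least $e^{6(m-1)}\ge e^{3m}$ points separated by $e^{-6}\rho$. Each is within $2m/\epsilon$ adjacency steps of $0$. Suppose that at each point the error norm is below $\frac3{50}e^{-6}\rho R$ with probability at least $1/2$. The decisions $(x_2,\dots,x_n)$ are a post-processing of the transcript. At $u=0$ we would then have $e^{3m}$ disjoint events, each of probability at least $e^{-2m}/2$. This is impossible. ∎

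## V. Lower Bound for Distributed Algorithms

### A. A determinant that private messages do not reveal

Fix integers $s\ge1$ and $l\ge128s^2$. Let $\mathcal B$ be the unit Frobenius ball in $\mathbb R^{l\times s}$. Two parties hold $X,Y\in\mathcal B$, and $Z=X^\top Y$.

For independent uniform inputs, the density of $Z$ given $X$ is a constant multiple of
$$\det(X^\top X)^{-s/2}\big(1-\|(X^\top X)^{-1/2}Z\|_F^2\big)_+^{s(l-s)/2}.$$
The first factor is integrable because $l\ge2s$. Hence the density $\pi_0$ of $Z$ is bounded, continuous and positive at $0$.

For $\xi>0$ and small $\eta>0$, define two input laws $\mathbb P^\pm$. Draw a Haar orthogonal $s\times s$ matrix $O$ conditioned on $\det O=\pm1$. Independently draw $\Xi$ uniformly from $\{\|\Xi\|_F\le\xi\}$. Then draw $(X,Y)$ from the uniform law conditioned on
$$Z=\eta\Sigma,\qquad\Sigma=I+O+\Xi.$$

Consider a protocol with finitely many turns. Suppose that, given the past and the sender's input, its $k$th message has a density $g_k$ with respect to a reference kernel that does not depend on the inputs. Call the protocol *$B$-bounded* if, for each party, the product of its densities over any initial segment of turns is at most $B$ almost everywhere.

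*Lemma 2:* Fix $s,l,\xi$ as above. As $\eta\to0$, the total variation distance between the transcript laws under $\mathbb P^+$ and $\mathbb P^-$ tends to zero, uniformly over all $2\eta^{-sl/64}$-bounded protocols.

*Proof:* Constants $C$ depend only on $s,l,\xi$. In particular, they do not depend on the number of turns. Put $B=2\eta^{-sl/64}$ and $K=\eta^{-2s^2}$. Unless $\mathbb P^\pm$ is named, probabilities and posteriors refer to independent uniform inputs. Under that law, $X$ and $Y$ remain independent given any history of messages.

*Step 1: Additional announcements.* A *box of shape $P$* is a set $X_0+\mathcal BP$, where $X_0$ and the invertible $s\times s$ matrix $P$ are rational. Its volume relative to $\mathcal B$ is $|\det P|^l$. Each party has a public current box containing its input, initially $\mathcal B$. If the current shape is $P$, call a box of shape $\Theta P$ with $\|\Theta\|\le1$ *heavy* when its posterior probability exceeds $K|\det\Theta|^{3l/4}$.

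Extend each turn as follows. After the original message, and as long as the sender has a heavy box, it announces whether its input lies in the first one in a fixed enumeration. A "yes" makes that box current.

For each party, let $V$ be the product of $1/\mathbb E[g_k\mid\text{past}]$ over its original messages, where the expectation averages over its input. Let $V'$ be the product of the reciprocal probabilities of its "no" answers since its last "yes". Abort the protocol as soon as $V>K$ or $V'>K$.

A run of "no" answers and its closing "yes" together multiply the posterior density by at most $|\det\Theta|^{-3l/4}$. By Bayes' rule, before an abort the posterior density relative to the uniform law is at most
$$BKV'|\det P|^{-3l/4}.\tag{3}$$
Just after a "yes", we have $V'=1$, and the posterior is supported on volume at most $|\det P|^l$. Thus $|\det P|^{-l/4}\le BK\le2\eta^{-sl/32}$, which gives
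$$|\det P|^{-1}\le2\eta^{-s/8}.\tag{4}$$

A heavy box has $|\det\Theta|<K^{-4/(3l)}$, so (4) allows at most $C$ "yes" answers. For fixed $\eta$, (3) and (4) bound the posterior density. This bounds the volume of a heavy box from below, and hence also its probability. Each "no" therefore multiplies $V'$ by a factor bounded away from $1$, and every turn is finite.

The process $V$ is a nonnegative supermartingale. So is $V'$ during one run, if it is set to zero at the closing "yes". By the maximal inequality,
$$\mathbb P(\text{abort})\le C/K.\tag{5}$$

Divide the turns into stages $j=0,1,\dots$. A stage ends with a turn that contains a "yes", contains an abort, or is the last turn. There are at most $C$ stages. Let $\mathcal G_j$ and $\mathcal G_{j+1}$ be the histories at the start and end of stage $j$. Let $P_j,Q_j$ be the two shapes at its start.

*Step 2: Fourier decay over one stage.* We claim that for every $F\in\mathbb R^{s\times s}$, with $G=P_jFQ_j^\top$,
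$$\mathbb E\Big[\,\big|\mathbb E[e^{\mathrm i\langle F,Z\rangle}\mid\mathcal G_{j+1}]\big|\;\Big|\;\mathcal G_j\Big]\le CK^{2/5}\|G\|_F^{-l/10}.\tag{6}$$

Condition on $\mathcal G_j$ and number the turns of the stage $1,\dots,\tau$. Let $\mathcal F_k$ be the history after turn $k$. Write $X=X_0+X'P_j$ and $Y=Y_0+Y'Q_j$ with $X',Y'\in\mathcal B$. Then
$$e^{\mathrm i\langle F,Z\rangle}=\chi_1(X')\chi_2(Y')e^{\mathrm i\langle X'G,Y'\rangle},\qquad|\chi_1|=|\chi_2|=1.$$
Put $E_1=(I+GG^\top)^{1/2}$, $E_2=(I+G^\top G)^{1/2}$ and $D=\det E_1=\det E_2\ge\|G\|_F$.

For $0\le k<\tau$, neither party has a heavy box. Any translate of $\mathcal BE_1^{-1}$ is covered by $C$ boxes of shape close to $E_1^{-1}/2$. So it contains $X'$ with posterior probability at most $CKD^{-3l/4}$. The same holds for $Y'$ and $E_2$.

Tile $\mathbb R^{l\times s}$ by unit cubes, and let $c$ range over those meeting $\mathcal BG$. Since $\|\Delta E_1\|_F^2=\|\Delta\|_F^2+\|\Delta G\|_F^2$,
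$$\mathbb P(X'G\in c\mid\mathcal F_k)\le CKD^{-3l/4}\qquad(k<\tau).\tag{7}$$
Define $b_k(w)=\mathbb E[\chi_2(Y')e^{\mathrm i\langle w,Y'\rangle}\mid\mathcal F_k]$ and $\beta_k(c)=\sup_{w\in c}|b_k(w)|^2$. Each $\beta_k(c)$ is a submartingale with values in $[0,1]$. We have
$$\sum_c\beta_k(c)\le CKD^{l/4}\qquad(k<\tau).\tag{8}$$
Indeed, Sobolev's inequality gives $\beta_k(c)\le C\sum_{|\alpha|\le ls}\int_c|\partial^\alpha b_k|^2$, and all the cubes lie in $\{\|wE_2^{-1}\|_F\le C\}$. Each derivative is the Fourier transform of a complex measure dominated by the posterior of $Y'$. With $Y''$ an independent posterior copy,
$$\int|\partial^\alpha b_k|^2e^{-\|wE_2^{-1}\|_F^2}dw\le CD^l\,\mathbb E\big[e^{-\|(Y'-Y'')E_2\|_F^2/4}\mid\mathcal F_k\big]\le CKD^{l/4}.$$
The last step sums the small-ball bound over translates. This proves (8).

A union bound over turns is not available, so we use checkpoints. Fix $\vartheta>0$, and call $c$ *bad* if $\beta_k(c)>\vartheta^2$ for some $k<\tau$. For $k<\tau$ put $h_k=\mathbb P(\tau=k+1\mid\mathcal F_k)$ and $\bar h_k=h_0+\dots+h_k$, with $\bar h_{-1}=0$. Call $k$ a *checkpoint* if $(\bar h_{k-1},\bar h_k]$ contains a multiple of $\vartheta^2/2$. Since $\mathbb E\bar h_{\tau-1}=1$, the expected number of checkpoints is at most $2/\vartheta^2$.

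Suppose $c$ first becomes bad at time $\sigma$, and let $\sigma'$ be the first checkpoint at or after $\sigma$. Over consecutive non-checkpoints, the $h_k$ sum to less than $\vartheta^2/2$. So, given $\mathcal F_\sigma$, the probability that $\sigma'$ does not exist is at most $\vartheta^2/2$. Optional stopping gives
$$\mathbb E[\beta_{\sigma'}(c)\mathbf 1\{\sigma'\text{ exists}\}\mid\mathcal F_\sigma]\ge\vartheta^2/2.$$
Summing over $c$ and applying (8) at the checkpoints, we obtain
$$\sum_c\mathbb P(c\text{ is bad})\le C\vartheta^{-4}KD^{l/4}.$$

Apply (7) at the time each cube becomes bad. The probability that $X'G$ lies in a bad cube is then at most $C\vartheta^{-4}K^2D^{-l/2}$. Choosing $\vartheta^5=K^2D^{-l/2}$ yields
$$\mathbb E|b_{\tau-1}(X'G)|\le CK^{2/5}D^{-l/10}.$$
If the holder of $X$ speaks at turn $\tau$, then $b_\tau=b_{\tau-1}$. The inner expectation in (6) is then $\mathbb E[\chi_1(X')b_{\tau-1}(X'G)\mid\mathcal F_\tau]$. The other case is symmetric, and (6) follows.

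*Step 3: The posterior of $Z$ varies slowly.* By (6), $Z$ almost surely has a continuous density $\pi_{j+1}$ given $\mathcal G_{j+1}$. Define linear maps on $\mathbb R^{s\times s}$ by
$$\Lambda_j\Delta=\eta^{-1/4}P_j^{-\top}\Delta Q_j^{-1}.$$
Because each $\Theta$ is a contraction, $\|\Lambda_{j+1}\Delta\|_F\ge\|\Lambda_j\Delta\|_F$.

Fix a Schwartz function $\phi$ whose Fourier transform equals $1$ on the unit ball. Put $\phi_j=|\det\Lambda_j|\,\phi\circ\Lambda_j$ and $u_j=\|\pi_{j+1}-\pi_{j+1}*\phi_j\|_\infty$. Only frequencies with $\|G\|_F\ge\eta^{-1/4}$ contribute to $u_j$, and $dF=|\det P_j\det Q_j|^{-s}dG$. Fourier inversion, (4) and (6) give
$$\mathbb Eu_j\le C\eta^{-s^2/4}\,\eta^{-4s^2/5}\,\eta^{(l/10-s^2)/4}\le C\eta.\tag{9}$$

Fix a matrix $Z_0$ and set
$$\psi_j(\Delta)=(1+\|\Lambda_j\Delta\|_F)^{-(j+1)(s^2+1)},\qquad a_j=|\det\Lambda_j|\,\psi_j(Z-Z_0).$$
Set $a_j=u_j=0$ if stage $j$ does not occur. Using $|\phi\circ\Lambda_j|\le C\psi_j$ and $\psi_j(\Delta)\psi_j(\Delta-\Delta')\le\psi_j(\Delta')$, we get
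$$\psi_j(\Delta)\,\pi_{j+1}(Z_0+\Delta)\le C\,\mathbb E[a_j\mid\mathcal G_{j+1}]+u_j\qquad\text{for all }\Delta.$$
Monotonicity of the norms gives $|\det\Lambda_{j+1}|\int\psi_{j+1}/\psi_j\le C$. Therefore $\mathbb Ea_{j+1}\le C(\mathbb Ea_j+\eta)$. Since $\mathbb Ea_0\le C\|\pi_0\|_\infty$ and there are at most $C$ stages, $\mathbb Ea_j\le C$ for all $j$ and $Z_0$.

If $\|\Lambda_j\Delta\|_F\le\omega\le1$, the mean value theorem applied to $\phi$ gives
$$|\pi_{j+1}(Z_0+\Delta)-\pi_{j+1}(Z_0)|\le C\omega\,\mathbb E[a_j\mid\mathcal G_{j+1}]+2u_j.$$
Let $\pi$ be the final posterior density and $\Lambda$ the map of the last stage. Summing over $j$, we conclude that for every $Z_0$,
$$\mathbb E\sup_{\|\Lambda\Delta\|_F\le\omega}|\pi(Z_0+\Delta)-\pi(Z_0)|\le C(\omega+\eta).\tag{10}$$

*Step 4: Reversing the determinant.* Fix the extended transcript, and let $P,Q$ be the shapes defining $\Lambda$. Their singular values are at most $1$. By (4), for small $\eta$ each has fewer than $s/2$ singular values below $\eta^{1/3}$. So there are subspaces $\mathcal U,\mathcal V$ of dimension greater than $s/2$ on which $P^{-\top}$ and $Q^{-\top}$, respectively, have norm at most $\eta^{-1/3}$.

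Let $O$ be Haar on the whole orthogonal group. Choose a uniform unit vector $v$ in the nonzero subspace $\mathcal V\cap O^\top\mathcal U$, and put $O'=O(I-2vv^\top)$.

The matrix $O'$ is also Haar. To see this, let $g$ be an orthogonal map fixing $\mathcal V^\perp$ pointwise. The pair $(Og^{-1},gv)$ has the law of $(O,v)$, so $O'$ has the law of $O(I-2vv^\top)g^{-1}$. Averaging over Haar-distributed $g$ absorbs the reflection and leaves the law of $O$.

Since $\det O'=-\det O$, this couples the two laws of $\Sigma$. Moreover,
$$\|\Lambda(\eta O'-\eta O)\|_F=2\eta^{3/4}\|P^{-\top}Ov\|\,\|Q^{-\top}v\|\le2\eta^{1/12}.$$
Write $\mathbb E_\Sigma^\pm$ for averaging over $\Sigma$ alone. Then (10) gives
$$\mathbb E\,\big|\mathbb E^+_\Sigma\pi(\eta\Sigma)-\mathbb E^-_\Sigma\pi(\eta\Sigma)\big|\le C\eta^{1/12}.$$

Under $\mathbb P^\pm$, the extended transcript has density $\mathbb E^\pm_\Sigma[\pi(\eta\Sigma)/\pi_0(\eta\Sigma)]$ relative to its law under uniform inputs. Since $\pi_0(\eta\Sigma)\to\pi_0(0)>0$ uniformly, the distance between these two laws tends to zero.

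Finally, $\mathbb P^\pm$ has density at most $C\eta^{-s^2}$ relative to the uniform input law. By (5), the abort probability under $\mathbb P^\pm$ is at most $C\eta^{s^2}$. Without an abort, the extended transcript contains the original one. ∎

### B. The hard allocation problems

*Theorem 3:* Let $m\ge129$, $n\ge2$ and $s=\min\{r,\lfloor\sqrt{(m-1)/128}\rfloor\}$. If
$$\epsilon<s(m-1)\gamma/64,$$
then every $\epsilon$-differentially private distributed algorithm satisfies
$$\sup_{\mathcal P}\mathbb E\|\mathbf x-\mathbf x^\star\|^2\ge\frac{R^2}4,\qquad\sup_{\mathcal P,\ \mathbf x^\star\ne0}\frac{\mathbb E\|\mathbf x-\mathbf x^\star\|^2}{\|\mathbf x^\star\|^2}\ge1.$$
This holds even when $\delta=0$ and all costs are known to be $\frac12\|x\|^2$.

*Proof:* Put $l=m-1$ and take $\xi,\eta\in(0,1)$. Obtain $\tilde X,\tilde Y\in\mathbb R^{m\times s}$ by appending the row $e_1^\top$ to $X$ and a zero row to $Y$. Let $d=R\sqrt\xi\,e_m$ and $A_i=S_i^{1/2}$, where
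$$S_1=(\eta^2I+\xi^{-2}\tilde X\tilde X^\top)^{-1},\qquad S_2=\begin{pmatrix}\xi^2I+\eta^{-2}YY^\top&0\\0&\xi\end{pmatrix},$$
and $S_i=\xi^2I/n$ for $i\ge3$. Define
$$J=\min\{\mu^\top S\mu:\mu_m=1\}=1/(e_m^\top S^{-1}e_m),\qquad t=\xi/J.$$
Since $S\succeq\xi e_me_m^\top$, we have $0<t\le1$. From $x_i^\star=A_i^\top S^{-1}d$,
$$\|\mathbf x^\star\|^2=R^2t,\qquad x^\star_{2,m}=Rt.\tag{11}$$

*The determinant decides the allocation.* We use the identity
$$\mu^\top S_1\mu=\min_w\{\eta^{-2}\|\mu-\tilde Xw\|^2+\xi^2\|w\|^2\}.\tag{12}$$

If $\det O=-1$, then $I+O^\top$ is singular. Choose a uniform unit vector $w$ in its kernel. By conjugation invariance, $w$ is uniform on the sphere. Also $\|Y^\top Xw\|=\eta\|\Sigma^\top w\|\le\eta\xi$. Testing $\mu=\tilde Xw/w_1$ gives $J\le\xi+5\xi^2/w_1^2$.

If $\det O=1$, then $I+O$ is almost surely invertible. Let $\mu$ attain $J$ and let $w$ attain (12). Both $\|\mu-\tilde Xw\|$ and $\|\tilde Y^\top\mu\|$ are at most $\eta\sqrt J$. Hence $\|\Sigma^\top w\|\le2\sqrt J$ and $|w_1|\ge1-\sqrt J$. Either $\sqrt J\ge1/2$ or $\|w\|\ge1/2$, and in both cases $\sqrt J\ge(\sigma_{\min}(I+O)-\xi)/4$.

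Consequently, as $\xi\to0$, uniformly in $\eta$,
$$\mathbb E^-t\to1,\qquad\mathbb E^+t\to0.\tag{13}$$

*Privacy makes the protocol bounded.* Take as reference the problem with $A_1^0=\eta^{-1}I$ and $A_2^0=\operatorname{diag}(\xi,\dots,\xi,\sqrt\xi)$. Then $A_i=A_i^0e^{H_i}$, where
$$H_1=-\tfrac12\ln\Big(I+\frac{\tilde X\tilde X^\top}{\xi^2\eta^2}\Big),\qquad H_2=\tfrac12\ln\Big(I+\frac{\tilde Y\tilde Y^\top}{\xi^2\eta^2}\Big).$$
Each $H_i$ has rank at most $s\le r$ and norm at most $\ln(2/(\xi\eta))$. Either agent's matrix is thus reached from the reference in $N_0=\lceil\gamma^{-1}\ln(2/(\xi\eta))\rceil$ adjacency steps. All intermediate problems satisfy $S\succeq\xi e_me_m^\top$, so they lie in $\mathcal P$.

Since private coins are independent, the law of a message given the past depends only on the sender's data. Use these laws in the reference problem as the reference kernels. Public coins and the messages of agents $3,\dots,n$ then have density $1$, and we assign them to agent 1.

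The product of one party's densities is the likelihood ratio of the transcript when only that party's matrix is changed. By group privacy it is at most $e^{\epsilon N_0}$. For fixed $\xi$ and small $\eta$, this is at most $\eta^{-sl/64}$.

*Applying Lemma 2.* Let $\hat t$ be the projection of $x_{2,m}/R$ onto $[0,1]$. If the algorithm has finitely many turns, let agent 2 append a bit with mean $\hat t$. Relative to a fair coin, this bit has density at most $2$. Lemma 2 gives
$$\mathbb E^+\hat t-\mathbb E^-\hat t\to0\qquad(\eta\to0,\ \xi\text{ fixed}).\tag{14}$$

The same conclusion holds with infinitely many turns. The conditional mean of $\hat t$ is a function of $Y$ and the transcript. Under the product of the uniform law of $Y$ and the reference transcript law, it is an $L^1$ limit of $[0,1]$-valued functions of $Y$ and a finite prefix. For each $\eta$, the laws induced by $\mathbb P^\pm$ have bounded densities relative to this product. Since Lemma 2 is uniform in the number of turns, (14) follows.

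Choose a sequence $\xi\to0$, with $\eta$ decreasing fast enough, along which $\mathbb E^+\hat t$ and $\mathbb E^-\hat t$ have a common limit $a$. By (11), $\|\mathbf x-\mathbf x^\star\|^2\ge R^2(\hat t-t)^2$. By (13), the worst-case error is at least $R^2\max\{a^2,(1-a)^2\}\ge R^2/4$.

Suppose finally that the relative error is at most $\kappa<\infty$ on every problem. Then $\mathbb E^\pm(\hat t-t)^2\le\kappa\,\mathbb E^\pm t$. The plus case forces $a=0$, and the minus case then forces $\kappa\ge1$. ∎

*Corollary 1:* Let $m\ge129$, $r\le\sqrt m$, $2\le n\le e^m$ and $\delta\le\gamma R$.

1. If $\epsilon\le rm\gamma/1500$, then $R^2/4\le\mathcal E_{\rm d}\le R^2$.
2. If $\epsilon\ge4000\,rm\gamma$, then $\mathcal E_{\rm d}\le C_L(m\gamma R/\epsilon)^2$. For $\epsilon\le m$, this is optimal up to a factor depending on $L$, even with a trusted center.
3. At $\epsilon=rm\gamma/1500$, we have $\mathcal E_{\rm d}\ge r^2\mathcal E_{\rm c}/C_L$.

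*Proof:* Here $s\ge r/23$, so $s(m-1)/64>rm/1500$. Also $m+\ln n\le2m$. Apply Theorems 1–3. ∎

*Remark 2:* The hard problems become ill-conditioned as $\eta\to0$. Theorem 3 excludes any nontrivial relative error bound that is uniform over coupling matrices, but we have not quantified the condition number at which this failure begins. The numerical constants are not optimized.

## VI. Conclusion

For smooth strongly convex costs without local constraints, the guarantee of diff-DMAC can be extended to coupling matrices and freed from their conditioning, but only above a privacy threshold. For $m\ge129$, $r\le\sqrt m$ and $n\le e^m$, the threshold has order $rm\gamma$. Below it, no amount of interaction gives nontrivial relative accuracy. Above it, for $\epsilon\le m$, a distributed algorithm matches a trusted center up to a factor depending on $L$. For $r>\sqrt m$, our bounds place the threshold between the orders $m^{3/2}\gamma$ and $rm\gamma$, and we leave this gap open.
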